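\documentclass[10pt,letterpaper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\XX{{\mathbb X}}
\def\BB{{\mathbb B}}
\def\MM{{\mathbb M}}
\def\TT{{\mathbb T}}
\def\G{{\mathcal G}}
\def\bS{{\mathbf S}}
\def\ls{\lesssim}
\def\gs{\gtrsim}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{A counting proof of the class separation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaskar and O'Dowd have shown that the classes in a data set on a compact metric space can be separated by thresholding a localized kernel estimator. We give a short, self-contained proof of their theorem. The threshold is a fraction of the largest value of the estimator on the data, and this value is determined, up to constants, by the largest number of samples in a small ball. The same number controls the tails of the estimator, and so it cancels. As a result, the thresholded set is close to the support and splits into separated pieces for every sample. Probability is needed only to show that no part of the support is missed, and a binomial tail bound suffices for this.
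\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the following problem in active learning. We are given unlabeled samples $x_1,\dots,x_M$ from an \textbf{unknown} probability measure $\mu$ whose support $\XX$ is divided into classes. We wish to locate the classes from the samples alone, so that one queried label per class is enough to label the data.

Mhaskar and O'Dowd \cite{MO} treat this problem by analogy with the separation of point sources in signal processing. They average a nonnegative kernel of width about $1/n$ over the samples to obtain a function $F_n$, and keep the points at which $F_n$ is at least $\Theta\max_kF_n(x_k)$. Their main result \cite[Theorem~5.2]{MO} assumes that balls of radius $r$ centered on $\XX$ have measure comparable to $r^\alpha$, and that the classes are $2\eta$ apart once a set of small measure is removed. It asserts that, with about $n^\alpha\log n$ samples, the retained set splits into $\eta$-separated pieces, one close to each class.

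In this paper, we prove that theorem by covering $\XX$ with balls of radius about $1/n$ and counting the samples in each. If $N_{\min}$ and $N_{\max}$ are the smallest and largest counts, then for \textbf{every} sample from $\XX$,
$$
\frac{F_n(x)}{\max_kF_n(x_k)}\ls \big(1+n\dist(x,\XX)\big)^{\alpha-S}\quad\mbox{for all } x,
\qquad
\frac{F_n(x)}{\max_kF_n(x_k)}\gs\frac{N_{\min}}{N_{\max}}\quad\mbox{for } x\in\XX,
$$
where $S>\alpha$ is the order of decay of the kernel. It then remains to check that the counts are likely to be comparable, and to apply the triangle inequality.

The argument also gives somewhat more than the original statement:
\begin{itemize}
\item The partition, the separation, and the outer inclusions hold for all samples of any size.
\item The required number of samples does not depend on $\Theta$, and one event serves all admissible $\Theta$ and $\eta$.
\item The bound required of the removed set does not involve $\Theta$.
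\item The F-score theorem \cite[Theorem~5.3]{MO} holds without its additional hypothesis on the sizes of the classes.
\end{itemize}

Section~\ref{sec:related} compares our proof with earlier work, and Section~\ref{sec:signals} illustrates the idea on point sources. The definitions are collected in Section~\ref{sec:background}. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Related works}\label{sec:related}

The closest work is \cite{MO}, to which the estimator and the theorems are due, apart from the refinements just listed. It builds on the work of Cloninger and Mhaskar \cite{CM}, who introduced detectability and fine structure and treated Euclidean data with Hermite kernels. A version on the sphere is announced without proof in \cite{MOT}. The proof in \cite[Section~8]{MO}, like the account in \cite[Section~4.8]{OD}, first treats the integral estimator $\sigma_n=\mathbb{E}F_n$ and then passes to $F_n$. Our proof differs from that of \cite{MO} in three ways.
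\begin{enumerate}
\item We do not compare $F_n$ with $\sigma_n$. In \cite{MO}, the two are shown to agree uniformly on the ambient space, up to an error of order $\Theta\max\sigma_n$. This uses an intermediate quadrature sum, a Lipschitz estimate for the kernel, and a splitting into near and far cells, and is followed by a comparison of level sets. None of these steps occurs here.
\item The argument in \cite{MO} relies on an earlier theorem which partitions $\XX$ into small cells of comparable measure. Since we need the counts only up to constant factors, overlapping balls are enough.
\item In \cite{MO}, the separation of classes requires a further estimate on the kernel integral. We deduce it from the support estimate, by noting that a set of small measure cannot contain a ball of $\XX$.
\end{enumerate}
The individual tools we use are well known, and come from two areas.

\medskip
\textbf{Regular measures:}

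Filbir and Mhaskar \cite{FM} study measures whose mass on balls is controlled at a single scale. They extend such an upper bound to larger balls by packing \cite[Proposition~5.6]{FM}, and they bound the mass of a small ball by using the size of a localized kernel near the diagonal. Lemma~\ref{lem:ratio} applies these two devices to the empirical measure. Our observation is that the resulting regularity constant cancels against the threshold.

\medskip
\textbf{Set estimation and clustering:}

Support estimation by thresholding a kernel estimator was studied by Cuevas and Fraiman \cite{CF}, and kernel based clustering for singular measures by Rinaldo and Wasserman \cite{RW}. A packing followed by a union bound is the usual way to show that a sample fills its support; see \cite{CGLM} for metric spaces. Lemma~\ref{lem:counts} is this argument combined with Chernoff's method \cite{Ch}.

\section{Point source signal separation}\label{sec:signals}

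We fix an even, real valued $h\in C^\infty(\mathbb{R})$ which equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For integer $n\ge1$, let
\be
\Phi_n(t)=\sum_{|k|<n}h(k/n)e^{ikt},\qquad t\in\TT=\mathbb{R}/(2\pi\mathbb{Z}).
\ee
This function is real valued. We assume throughout that
\be\label{eq:nondeg}
\inf_{n\ge1}|\Phi_n(0)|/n>0.
\ee
This is automatic in the usual case $h\ge0$, where $\Phi_n(0)\ge2\lfloor n/2\rfloor+1\ge n$. It is also used in \cite[Corollary~8.1]{MO}; see Remark~\ref{rem:filter}. The following example serves only as motivation.

\begin{example}
Let $\mu=\sum_{k=1}^Ka_k\delta_{\omega_k}$ be a probability measure on $\TT$, and suppose that $N_k$ of the $M$ samples equal $\omega_k$. The estimator is $F_n(x)=M^{-1}\sum_kN_k\Phi_n(x-\omega_k)^2$. At the most frequently sampled source, its value is at least $M^{-1}\Phi_n(0)^2\max_kN_k$. Hence,
$$
\frac{F_n(x)}{\max_jF_n(x_j)}\le\sum_{k=1}^K\frac{\Phi_n(x-\omega_k)^2}{\Phi_n(0)^2}.
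$$
The right hand side does not depend on the sample, and is small away from the sources. Thus, an unlucky sample may cause us to miss a source, but it cannot produce a detection far from all of them. In general, small balls will take the place of the sources.
\qed
\end{example}

\section{Background}\label{sec:background}

We work in the setting of \cite{MO}. Thus, $(\MM,\rho)$ is a compact metric space of diameter at most $\pi$, and
\be
\Psi_n(x,y)=\Phi_n(\rho(x,y))^2,\qquad x,y\in\MM.
\ee
We write $\dist$ for the infimum of distances between points of two sets, $\BB(x,r)$ for the closed ball, and $\BB(A,r)=\{x\in\MM:\dist(x,A)\le r\}$.

\medskip
\textbf{The constant convention}

\textit{All constants are positive and depend only on $h$, on the parameters $\alpha,\kappa_1,\kappa_2,r_0$ of Definition~\ref{def:detect}, and on a fixed real number $S>\alpha$. In particular, they do not depend on $n$, $M$, $\Theta$, $\eta$, or the sample. We write $A\ls B$ or $B\gs A$ if $A\le cB$ for such a constant $c$, and $A\sim B$ if $A\ls B\ls A$. The constants $b,C,C_0,C_1,C_2$ keep their values.}

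\subsection{Measures}

Let $\mu$ be a Borel probability measure on $\MM$, with support $\XX$. Then $\XX$ is compact and $\mu(\XX)=1$, so we may take all samples to lie in $\XX$.

\begin{definition}\label{def:detect}
The measure $\mu$ is \textbf{detectable} if, for some $\alpha\ge0$ and $\kappa_1,\kappa_2,r_0>0$,
\be\label{eq:detect}
\mu(\BB(x,r))\le\kappa_1r^\alpha\quad(x\in\MM,\ r>0),\qquad
\mu(\BB(x,r))\ge\kappa_2r^\alpha\quad(x\in\XX,\ 0<r\le r_0).
\ee
\end{definition}

We put $\kappa_0=\kappa_2\min(1,r_0)^\alpha$. The lower bound, used with radius $r\min(1,r_0)$, gives
\be\label{eq:lower}
\mu(\BB(x,r))\ge\kappa_0r^\alpha,\qquad x\in\XX,\ 0<r\le1.
\ee

\begin{definition}
The measure $\mu$ has a \textbf{fine structure} if, for each $\eta$ in some interval $(0,\eta_0]$, the support $\XX$ is the disjoint union of nonempty Borel sets $\bS_{1,\eta},\dots,\bS_{K_\eta,\eta}$ and a possibly empty remainder $\bS_{K_\eta+1,\eta}$, such that
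\be\label{eq:fine}
\dist(\bS_{j,\eta},\bS_{k,\eta})\ge2\eta\quad(1\le j<k\le K_\eta),\qquad
\lim_{\eta\to0^+}\mu(\bS_{K_\eta+1,\eta})=0.
\ee
\end{definition}

\subsection{F-score}

The agreement of disjoint sets $\mathcal{C}_1,\dots,\mathcal{C}_J$ of positive measure with the classes at level $\eta$ is measured by
\be\label{eq:fscore}
\mathcal{F}_\eta(\mathcal{C}_j)=\max_{1\le k\le K_\eta}\frac{2\mu(\mathcal{C}_j\cap\bS_{k,\eta})}{\mu(\mathcal{C}_j)+\mu(\bS_{k,\eta})},\qquad
\mathcal{F}_\eta\left(\{\mathcal{C}_j\}_{j=1}^J\right)=\frac{\sum_j\mu(\mathcal{C}_j)\mathcal{F}_\eta(\mathcal{C}_j)}{\mu\big(\bigcup_j\mathcal{C}_j\big)}.
\ee
Both quantities lie in $[0,1]$.

\section{Main results}\label{sec:main}

For $M\ge1$, $x_1,\dots,x_M\in\XX$, and $\Theta>0$, the \textbf{support estimator} and the \textbf{support estimation set} are
\be
F_n(x)=\frac1M\sum_{j=1}^M\Psi_n(x,x_j),\qquad
\G_n(\Theta)=\{x\in\MM:F_n(x)\ge\Theta F_n^*\},
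\ee
where $F_n^*=\max_{1\le k\le M}F_n(x_k)$. The first theorem concerns the whole support.

\begin{theorem}\label{thm:support}
Let $\mu$ be detectable and $S>\alpha$. There are constants $C_0,C_1>0$ and $C\in(0,1)$ for which the following holds with
\be
r(\Theta)=(C_1/\Theta)^{1/(S-\alpha)}.
\ee
If $n\ge1$, $M\ge C_0n^\alpha\log n$, and $x_1,\dots,x_M$ are drawn independently from $\mu$, then with probability at least $1-c/M$,
\be\label{eq:support}
\XX\subseteq\G_n(\Theta)\subseteq\BB(\XX,r(\Theta)/n)\qquad\mbox{for all }0<\Theta\le C.
\ee
\end{theorem}

The second is the class separation theorem.

\begin{theorem}\label{thm:class}
In the setting of Theorem~\ref{thm:support}, let $\mu$ have a fine structure. Let $0<\Theta\le C$ and $0<\eta\le\eta_0$ satisfy
\be\label{eq:hyp}
n\ge2r(\Theta)/\eta,\qquad \mu(\bS_{K_\eta+1,\eta})<\kappa_0n^{-\alpha},
\ee
and put $\G_{k,\eta,n}(\Theta)=\G_n(\Theta)\cap\BB(\bS_{k,\eta},r(\Theta)/n)$ for $1\le k\le K_\eta$. Then for every sample, $\G_n(\Theta)$ is the disjoint union of these $K_\eta$ sets, and
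\be\label{eq:sep}
\dist\big(\G_{j,\eta,n}(\Theta),\G_{k,\eta,n}(\Theta)\big)\ge\eta,\qquad j\ne k.
\ee
Whenever \eqref{eq:support} holds, and hence with probability at least $1-c/M$, we also have
\be\label{eq:class}
\XX\cap\BB(\bS_{k,\eta},r(\Theta)/n)\subseteq\G_{k,\eta,n}(\Theta)\subseteq\BB(\bS_{k,\eta},r(\Theta)/n),\qquad1\le k\le K_\eta,
\ee
so that none of the sets is empty.
\end{theorem}

\begin{remark}
These statements contain \cite[Theorems~5.1 and~5.2]{MO}. The hypotheses $M\gs n^\alpha\log n$ and $n\gs1/(\eta\Theta^{1/(S-\alpha)})$ in that paper are our conditions on $M$ and $n$; there, as here, the constants must be sufficiently large (see \cite[Lemma~8.5 and Theorem~8.2]{MO}). The remaining hypothesis there has the form $\mu(\bS_{K_\eta+1,\eta})\le A\Theta n^{-\alpha}$. It implies ours if $A\le\kappa_0$, and does so for any other prescribed $A$ once $C$ is decreased to make $AC<\kappa_0$. In the conclusion of \cite{MO}, the probability is $1-c_1/M^{c_2}$ for some $c_2>0$, and the radius on the left of \eqref{eq:class} is smaller by a constant factor.
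\qed
\end{remark}

\begin{remark}\label{rem:filter}
Condition \eqref{eq:nondeg} is tacit in \cite{MO}, but a condition of this kind is needed if $h$ may change sign. Suppose that $\int h=0$ and $\mu=\delta_0$ on $\TT$. Then $\Phi_n(s/n)/n\to\int h(u)e^{isu}du$. The limit is a nonzero entire function of $s$ that vanishes at $0$. Hence there are arbitrarily large $s$ such that $s/n\in\G_n(\Theta)$ for all large $n$, and \eqref{eq:support} fails for any choice of $r(\Theta)$.
\qed
\end{remark}

Finally, the F-score is controlled by the measure of the remainder alone.

\begin{theorem}\label{thm:fscore}
Under the assumptions of Theorem~\ref{thm:class}, whenever \eqref{eq:support} holds,
\be
\mathcal{F}_\eta\left(\{\G_{k,\eta,n}(\Theta)\}_{k=1}^{K_\eta}\right)\ge1-\mu(\bS_{K_\eta+1,\eta}).
\ee
The right hand side tends to $1$ as $\eta\to0^+$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

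In Section~\ref{sec:det}, the points $x_1,\dots,x_M\in\XX$ are arbitrary. Randomness enters in Section~\ref{sec:random}, where Theorems~\ref{thm:support} and~\ref{thm:class} are proved. We use no result from the papers cited above.

\subsection{Measure support estimation}\label{sec:det}

Besides $\Psi_n\ge0$, we need two standard properties of the kernel, which we prove for completeness.

\begin{lemma}\label{lem:kernel}
There is a constant $b\in(0,1]$ such that for $n\ge1$ and $x,y\in\MM$,
\be\label{eq:kernel}
\Psi_n(x,y)\ls n^2(1+n\rho(x,y))^{-S},\qquad\mbox{and}\qquad
\Psi_n(x,y)\gs n^2\ \mbox{ if }\ \rho(x,y)\le2b/n.
\ee
\end{lemma}

\begin{proof}
Let $p=\lceil S/2\rceil$ and $0\le t\le\pi$. The Fourier coefficients of $(1-e^{it})^p\Phi_n(t)$ are the $p$-th differences of the sequence $h(k/n)$. At most $2n+p$ of them are nonzero, and each has modulus at most $n^{-p}\|h^{(p)}\|_\infty$. Since $|1-e^{it}|\ge2t/\pi$, we get $(nt)^p|\Phi_n(t)|\ls n$. Also $|\Phi_n(t)|\le2n\|h\|_\infty$. Thus $|\Phi_n(t)|\ls n(1+nt)^{-p}$, and squaring gives the first estimate.

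Since $|\Phi_n'|\le n^2\|h\|_\infty$, we have $|\Phi_n(t)|\ge|\Phi_n(0)|-2bn\|h\|_\infty$ for $t\le2b/n$. By \eqref{eq:nondeg}, the second estimate holds if $b$ is small enough.
\end{proof}

Let $\delta=b/n$, and let $\{z_1,\dots,z_L\}$ be a maximal subset of $\XX$ with mutual distances greater than $\delta$; it is finite by compactness. The balls $B_i=\BB(z_i,\delta)$ cover $\XX$, and the balls $\BB(z_i,\delta/2)$ are disjoint. If $t\ge1$ and $B_i$ meets $\BB(x,t/n)$, then $\BB(z_i,\delta/2)\subseteq\BB(x,3t/n)$. Comparing measures by \eqref{eq:detect} and \eqref{eq:lower}, we obtain
\be\label{eq:packing}
\#\{i:B_i\cap\BB(x,t/n)\ne\emptyset\}\le\frac{\kappa_1(3t/n)^\alpha}{\kappa_0(\delta/2)^\alpha}\ls t^\alpha,\qquad x\in\MM,\ t\ge1.
\ee
The choice $t=\pi n$ shows that $L\ls n^\alpha$. We define
$$
N_i=\#\{j:x_j\in B_i\},\qquad N_{\min}=\min_iN_i,\qquad N_{\max}=\max_iN_i\ge1.
$$
The next lemma is the main step.

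\begin{lemma}\label{lem:ratio}
There are constants $C_1,C_2>0$ such that for any $x_1,\dots,x_M\in\XX$, we have $F_n^*>0$ and
\begin{align}
F_n(x)/F_n^*&\le C_1\big(1+n\dist(x,\XX)\big)^{\alpha-S},&&x\in\MM,\label{eq:outer}\\
F_n(x)/F_n^*&\ge C_2N_{\min}/N_{\max},&&x\in\XX.\label{eq:inner}
\end{align}
\end{lemma}

\begin{proof}
Write $f=Mn^{-2}F_n$. If $x\in B_i$, then each of the $N_i$ samples in $B_i$ is within $2b/n$ of $x$. Keeping only these terms and using \eqref{eq:kernel}, we get
\be\label{eq:flow}
f(x)\gs N_i,\qquad x\in B_i.
\ee
Now let $x\in\MM$, $u=1+n\dist(x,\XX)$, and $u_j=1+n\rho(x,x_j)\ge u$. A sample with $u_j\le t$ lies in one of the balls counted in \eqref{eq:packing}, so there are $\ls N_{\max}t^\alpha$ such samples. Since $u_j^{-S}=S\int_{u_j}^\infty t^{-S-1}dt$ and $S>\alpha$, the first estimate in \eqref{eq:kernel} gives
\be\label{eq:fup}
f(x)\ls\sum_{j=1}^Mu_j^{-S}=S\int_u^\infty\#\{j:u_j\le t\}\,\frac{dt}{t^{S+1}}\ls N_{\max}u^{\alpha-S}.
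\ee
Using \eqref{eq:flow} at a sample in a ball with $N_i=N_{\max}$, and \eqref{eq:fup} at every sample, we see that $\max_kf(x_k)\sim N_{\max}$. Dividing \eqref{eq:fup} by this quantity gives \eqref{eq:outer}. Dividing \eqref{eq:flow} by it gives \eqref{eq:inner}, because the $B_i$ cover $\XX$.
\end{proof}

\subsection{Random sampling}\label{sec:random}

The only probabilistic fact we need is that the counts are comparable.

\begin{lemma}\label{lem:counts}
There is a constant $C_0$ such that if $M\ge C_0n^\alpha\log n$ and the $x_j$ are drawn independently from $\mu$, then $N_{\min}/N_{\max}\ge\kappa_0/(4\kappa_1)$ with probability at least $1-c/M$.
\end{lemma}

\begin{proof}
Let $m=\kappa_0M\delta^\alpha\sim Mn^{-\alpha}$, and choose $C_0$ so that $m\ge32\alpha\log n$. Each $N_i$ is binomial, with mean $m_i=M\mu(B_i)\in[m,\kappa_1m/\kappa_0]$. So it suffices to have $m_i/2\le N_i\le2m_i$ for all $i$. Since
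$$
\mathbb{E}e^{sN_i}=\big(1+\mu(B_i)(e^s-1)\big)^M\le\exp\big(m_i(e^s-1)\big),
$$
Markov's inequality with $s=1$ and $s=-1$ gives
$$
\mathsf{Prob}(N_i>2m_i)+\mathsf{Prob}(N_i<m_i/2)\le e^{-(3-e)m_i}+e^{-(1/2-1/e)m_i}\le2e^{-m/8}.
$$
Now $e^{-m/16}$ is at most $n^{-2\alpha}$, and also at most $16/m$. The probability of failure for some $i$ is therefore at most
$$
2Le^{-m/8}\ls n^\alpha\cdot n^{-2\alpha}\cdot m^{-1}\sim1/M.
$$
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Let $C=\min\{1/2,\ C_2\kappa_0/(4\kappa_1)\}$. On the event in Lemma~\ref{lem:counts}, \eqref{eq:inner} shows that $F_n\ge CF_n^*$ on $\XX$. This is the first inclusion in \eqref{eq:support}, for all $\Theta\le C$. For any sample, \eqref{eq:outer} and the definition of $r(\Theta)$ show that
\be\label{eq:slack}
\dist(x,\XX)+1/n\le r(\Theta)/n,\qquad x\in\G_n(\Theta).
\ee
This implies the second inclusion.
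\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $x\in\G_n(\Theta)$, and let $y$ be a point of $\XX$ nearest to $x$. By \eqref{eq:lower} and \eqref{eq:hyp},
$$
\mu(\XX\cap\BB(y,1/n))\ge\kappa_0n^{-\alpha}>\mu(\bS_{K_\eta+1,\eta}).
$$
Hence $\BB(y,1/n)$ meets $\bS_{k,\eta}$ for some $k\le K_\eta$. By \eqref{eq:slack}, $\dist(x,\bS_{k,\eta})\le\dist(x,\XX)+1/n\le r(\Theta)/n$, so that $x\in\G_{k,\eta,n}(\Theta)$. Thus, the $K_\eta$ sets cover $\G_n(\Theta)$.

If $x\in\G_{j,\eta,n}(\Theta)$ and $x'\in\G_{k,\eta,n}(\Theta)$ with $j\ne k$, then \eqref{eq:fine} and \eqref{eq:hyp} give
$$
\rho(x,x')\ge\dist(\bS_{j,\eta},\bS_{k,\eta})-2r(\Theta)/n\ge\eta.
$$
This proves \eqref{eq:sep} and the disjointness. Finally, \eqref{eq:class} follows from the definition of $\G_{k,\eta,n}(\Theta)$ and the inclusion $\XX\subseteq\G_n(\Theta)$.
\end{proof}

\subsection{F-score proof}

\begin{proof}[Proof of Theorem~\ref{thm:fscore}]
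Write $\G_k=\G_{k,\eta,n}(\Theta)$. These closed sets are disjoint and cover $\XX$, so their union has measure $1$. By \eqref{eq:class}, $\bS_{k,\eta}\subseteq\G_k$ and $\mu(\G_k)>0$. Therefore,
$$
\mu(\G_k)\mathcal{F}_\eta(\G_k)\ge\frac{2\mu(\G_k)\mu(\bS_{k,\eta})}{\mu(\G_k)+\mu(\bS_{k,\eta})}\ge\mu(\bS_{k,\eta}).
$$
Summing over $k\le K_\eta$ gives the bound, and the limit follows from \eqref{eq:fine}.
\end{proof}

\section{Conclusions}

We have derived the class separation theorem of Mhaskar and O'Dowd from one packing estimate and one binomial tail bound. Because the threshold is relative to the largest value of the estimator on the data, there is no need to show that the estimator is close to its mean. The kernel enters only through \eqref{eq:kernel}. Hence Theorems~\ref{thm:support} and~\ref{thm:class} hold, with the same proofs, for any nonnegative kernels satisfying these two bounds, whether or not they are continuous.

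\begin{thebibliography}{9}

\bibitem{CGLM} F.~Chazal, M.~Glisse, C.~Labru\`ere, and B.~Michel. Optimal rates of convergence for persistence diagrams in topological data analysis. arXiv:1305.6239, 2013.

\bibitem{Ch} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507, 1952.

\bibitem{CM} A.~Cloninger and H.~N. Mhaskar. Cautious active clustering. arXiv:2008.01245, 2020.

\bibitem{CF} A.~Cuevas and R.~Fraiman. A plug-in approach to support estimation. \emph{Ann. Statist.}, 25(6):2300--2312, 1997.

\bibitem{FM} F.~Filbir and H.~N. Mhaskar. Marcinkiewicz--Zygmund measures on manifolds. arXiv:1006.5123, 2010.

\bibitem{MO} H.~N. Mhaskar and R.~O'Dowd. A signal separation view of classification. arXiv:2509.24140, 2025.

\bibitem{MOT} H.~N. Mhaskar, R.~O'Dowd, and E.~Tsoukanis. Active learning classification from a signal separation perspective. arXiv:2502.16425, 2025.

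\bibitem{OD} R.~O'Dowd. Learning without training. arXiv:2602.17985, 2026.

\bibitem{RW} A.~Rinaldo and L.~Wasserman. Generalized density clustering. arXiv:0907.3454, 2009.

\end{thebibliography}

\end{document}
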